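# Efficient and passive learning of nonlinear networks driven by Gaussian inputs of unknown color

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a network of $p$ nodes that evolves as $x(t)=f(x(t-1))+e(t)$. The map $f$ is unknown, nonlinear and stable. The unobserved inputs are independent stationary Gaussian processes with unknown spectra, which may be band-limited. We prove that the law of $x$ determines $f$, except at linear nodes without parents, whenever each input contains infinitely many frequencies. The directed graph is then always determined. Neither Gaussianity nor the frequency condition can be dropped.

We also show that the interactions can be read from the solutions of a *linear* equation in lagged covariances. Given $m$ candidate features per node, one linear program per node recovers the interactions and the directed graph from an observation time logarithmic in $mp$. No faithfulness, incoherence or decay-of-correlation condition is needed. For sparse networks with identifiable coefficients, iterating the program attains the rate $\sqrt{\log(mp)/T}$, which is optimal even for linear networks with white inputs.

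## 1 INTRODUCTION

In a networked dynamical system, each node responds to the states of its neighbors and to an external input. Passive learning aims to recover these responses from recorded states alone. In thermal, electrical and neural networks the responses are nonlinear and the inputs are correlated in time. The current state is then correlated with the next input, so regressing $x(t)$ on functions of $x(t-1)$ is inconsistent. This article shows how to remove that bias without modeling the inputs or linearizing the dynamics.

**Prior Work:** With temporally independent inputs, high-dimensional guarantees are known for linear autoregressions (Basu and Michailidis, 2015) and sparse additive nonlinear ones (Han et al., 2026). Peters et al. (2013) study identifiability of nonlinear models with such inputs. Chen et al. (2016) reconstruct nonlinear networks from lagged feature correlations, assuming that the noise decorrelates much faster than the state moves.

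**Temporally correlated inputs:** For linear networks, spectral factorization identifies strictly causal links under suitable regularity conditions (Materassi and Salapaka, 2012; Hayden et al., 2017). Directed information treats nonlinear processes with positive conditional densities (Quinn et al., 2015). Both approaches rely on innovations. A band-limited input is a function of its own past and has none.

The closest finite-sample result, and our starting point, is due to Doddi et al. (2022). Building on Talukdar et al. (2020), they recover the undirected graph of a linear network from $O(\log p)$ samples by thresholding the imaginary part of a non-causal Wiener filter. They assume exponentially decaying correlations and a nonzero imaginary part on every edge. The second condition fails, for instance, in a symmetric network with identical input spectra. They suggest, without proof, an extension to dynamics that are nearly linear around an operating point.

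Later linear results assume equal input spectra (Veedu et al., 2024) or known ones (Rayas et al., 2024). For nonlinear systems, Lien and Ando (2025) fit quadratic dynamics under Ornstein–Uhlenbeck noise with a prescribed correlation time; see also Dieball et al. (2026). We know of no published guarantee that covers nonlinear networks and general unknown input spectra together.

Our approach rests on one observation. Even in a nonlinear network, the Wiener filter from a Gaussian input to any function of the state is causal. This yields a causal filter $W$ such that $W\Phi$ is Hermitian, where $\Phi$ is the spectral measure of the observed features. The condition is linear in $W$ and does not involve the input spectra. We prove that every bounded, suitably normalized approximate solution reveals the interactions.

Several ingredients are classical. The causality statement is the Gaussian integration-by-parts formula of Bussgang (1952), Novikov (1965) and Stein (1981). Sims (1972) used one-sidedness of a regression filter to test exogeneity. Replacing decorrelation conditions by a linear symmetry equation is a device from static joint block diagonalization (Cai and Liu, 2017). The form of our program follows the Dantzig selector (Candès and Tao, 2007).

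Section 2 gives the model, the estimator and the main theorems. Section 3 analyzes the estimator. Sections 4 and 5 prove the theorems and the lemmas. Section 6 gives two counterexamples, and Section 7 discusses extensions and limitations.

## 2 MAIN RESULTS

The states of the nodes $V=\{1,\dots,p\}$ obey
$$x_i(t)=f_i(x(t-1))+e_i(t),\qquad t\in\mathbb Z. \tag{1}$$
The directed edge set $E$ contains $k\to i$ when $k\ne i$ and $\partial_kf_i\not\equiv0$. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

**(A1) Stability.** The map $f$ is $C^1$. For some $K\ge1$ and $\rho\in(0,1)$, its Jacobian satisfies $\|J(y_1)\cdots J(y_s)\|_\infty\le K\rho^s$ for all $s$ and all $y_1,\dots,y_s\in\mathbb R^p$.

**(A2) Inputs.** The processes $e_1,\dots,e_p$ are independent, zero-mean, stationary and Gaussian.

Assumption (A1) holds for every stable linear system, and whenever $\sup_y\|J(y)\|_\infty<1$.

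Put $\lambda=\sqrt\rho$. Let $\mathcal B$ be the Banach space of input histories $(e(-s))_{s\ge0}$ with norm $\sum_s\lambda^s\|e(-s)\|_\infty$. By (A1), a change of state at time $-s$ is damped by a factor $K\rho^s$ at time $0$. Hence Eq. 1 has a unique stationary solution, $x(0)$ is a Lipschitz function on $\mathcal B$, and
$$\frac{\partial x(0)}{\partial e(-s)}=J(x(-1))\cdots J(x(-s)). \tag{2}$$
Expectations and $L^2$ norms refer to this stationary solution.

We write $w$ both for the unit delay and for a point of the unit circle $\mathbb T$. Cross-spectral measures are defined by
$$\operatorname{Cov}(y(t+\tau),y'(t))=\int_{\mathbb T}w^{-\tau}\,d\Phi_{yy'}.$$
The spectral measure of $e_i$ is $\mu_i$. It need not have a density.

**Topology Learning:** We observe $n$ independent stationary trajectories of length $N$, and set $T=nN$. In the terminology of Doddi et al. (2022), many short trajectories form the *restart & record* regime, and $n=1$ is the *consecutive* regime. The finite-sample results use two further assumptions.

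**(A3) Features.** Each node $i$ has known $C^2$ features $z^i=(z_1,\dots,z_m)^\top$ on $\mathbb R^p$, with $z_1(x)=x_i$. Everywhere, $\sum_k|\partial_kz_l|\le1$ and $\sum_{k,k'}|\partial_k\partial_{k'}z_l|\le1$. Moreover, $f_i=a_i^\top z^i+\text{const}$ with $\|a_i\|_1\le K$.

**(A4) Excitation.** Each input has variance at most $1$. For some $\gamma\in(0,1)$, every monic polynomial $\chi$ of degree $s\ge0$ satisfies $\int|\chi|^2d\mu_i\ge\gamma^{s+1}$ for all $i$.

The features may be redundant and may involve many nodes each. Assumption (A4) says that the error of linear prediction from $s$ past samples decays at most exponentially in $s$. It holds if $\mu_i$ has a density bounded below on some set $I$ of positive length, however short. This follows from Jensen's inequality and the bound $\inf_{w'\in\mathbb C}\int_I\log|w-w'|\,|dw|>-\infty$.

From now on we fix a node $i$ and write $a=a_i$, $z(t)=z^i(x(t))$ and $\Phi=\Phi_{zz}$. Let $\iota=(1,0,\dots,0)^\top$. The row filter $u(w)=\iota^\top-wa^\top$ maps $z$ to $e_i$ plus a constant.

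**Lemma 2.1 (causal response).** *Assume (A1) and (A2), and let $y(t)$ be a Lipschitz $C^1$ function of $x(t)$. Then*
$$\Phi_{ye_i}=g\,\mu_i,\qquad g(w)=\sum_{s\ge0}g_sw^s,\qquad g_s=\mathbb E\,\frac{\partial y(0)}{\partial e_i(-s)}=O(\rho^s). \tag{3}$$
*Assume also (A3), take $y=z$, and put $W=gu=\sum_sW_sw^s$. Then*
$$W\Phi=\Phi W^*. \tag{4}$$
*Furthermore, $uW=u$, $W_0=g_0\iota^\top$ with $g_0(1)=1$, and $W_1(1,l)=-a(l)$ for $l\ge2$.*

### 2.1 Linear Programming Estimator

For a matrix series $X=\sum_{s\in\mathbb Z}X_sw^s$ and a matrix measure $\sigma$, define
$$\|X\|=\max_j\sum_{l,s}\lambda^{-|s|}|X_s(j,l)|,\qquad [\sigma]=\sup_{j,l,\tau}\lambda^{|\tau|}\Big|\int w^{-\tau}d\sigma_{jl}\Big|.$$
The triangle inequality gives
$$\|XY\|\le\|X\|\,\|Y\|,\qquad [X\sigma Y^*]\le\|X\|\,[\sigma]\,\|Y\|. \tag{5}$$
Since $|g_s(l)|\le K\rho^s$, we have $\|W\|\le r_0:=K(1+K/\lambda)/(1-\lambda)$.

Choose a maximal lag $L$. For $|\tau|\le L$, let $\hat R(\tau)$ be the sample covariance of all recorded pairs $(z(t+\tau),z(t))$, normalized by the number of pairs. Let $\hat\Phi$ be the measure whose Fourier coefficients are $\hat R(\tau)$ for $|\tau|\le L$ and zero otherwise.

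Given a center $W^c$ and a radius $r$, solve
$$\hat W\in\arg\min_P\ [P\hat\Phi-\hat\Phi P^*]\quad\text{subject to}\quad\|P-W^c\|\le r. \tag{6}$$
Here $P$ ranges over real $m\times m$ matrix polynomials of degree at most $L$, with $P_0(1,1)=1$ and columns $2,\dots,m$ of $P_0$ equal to zero. This is a linear program with $O(m^2L)$ variables and constraints.

The basic estimator takes $W^c=0$ and $r=r_0$, and returns
$$\hat f_i=-\sum_{l\ge2}\hat W_1(1,l)\,z_l. \tag{7}$$

### 2.2 Guarantees

The first theorem is fully nonparametric and does not use (A3) or (A4).

**Theorem 2.1 (identifiability).** *Let two networks with maps $f$ and $f'$ satisfy (A1) and (A2), and let every input spectral measure have infinite support. Suppose their state processes have the same law. Then for each $i$, either $f_i=f_i'$, or both are affine functions of $x_i$ alone. In particular, the directed graphs coincide.*

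The exception is unavoidable, because a change in the self-loop of such a node can be absorbed into the color of its input. Section 6 shows that the theorem fails for non-Gaussian inputs. It also fails if "infinite" is replaced by any fixed number.

Below, $C$, $c$ and $\beta$ are positive constants that depend only on $K$, $\rho$ and $\gamma$. Their values may change between occurrences. Let $S$ be a common upper bound on the input spectral densities, with $S=\infty$ if there is none. Set
$$\kappa=\min\{N,S\}.$$

**Theorem 2.2 (estimation error).** *Assume (A1)–(A4), and let $\epsilon,\delta\in(0,\frac12)$. Suppose $L\ge C\log(1/\epsilon)$, $N\ge2L$, and*
$$T\ge C\kappa\,\epsilon^{-\beta}\log(mp/\delta).$$
*With probability at least $1-\delta$, the estimator in Eq. 7 satisfies, for all $i$ and all $k\ne i$,*
$$\|\partial_k\hat f_i-\partial_kf_i\|_{L^2}\le\epsilon,\qquad \min_{b\in\mathbb R}\|\partial_i\hat f_i-\partial_if_i-b\|_{L^2}\le\epsilon.$$

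In the restart & record regime, $C\epsilon^{-\beta}\log(mp/\delta)$ trajectories of length $O(\log(1/\epsilon))$ therefore suffice, even for non-ergodic inputs. In the consecutive regime, bounded spectral densities suffice, with no smoothness.

Call $\|\partial_kf_i\|_{L^2}$ the *strength* of the edge $k\to i$. In a linear network it is the absolute edge weight. Let $\hat E$ contain $k\to i$, for $k\ne i$, when the root mean square of $\partial_k\hat f_i$ over the recorded states is at least $2\epsilon$.

**Theorem 2.3 (structure learning).** *Under the conditions of Theorem 2.2, if every edge has strength at least $4\epsilon$, then $\mathbb P[\hat E=E]\ge1-\delta$.*

To recover the coefficients themselves, we add one assumption.

**(A5) Sparse, identifiable coefficients.** Each $a_i$ has at most $d$ nonzero entries, and each $x_k$ enters at most $d$ of the functions $f_j$. For each $i$ and every $b\in\mathbb R^m$,
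$$\max_{l\ge2}|a_i(l)|\ge\frac1K,\qquad \max_{l\ge2}|b(l)|\le K\max_k\|\partial_k(b^\top z^i)\|_{L^2}.$$

The first inequality excludes the exception in Theorem 2.1. The second is automatic when the features are the coordinates. For pairwise features $\phi(x_k)$ or $\phi(x_k-x_i)$, it only compares features attached to the same node $k\ne i$.

**Theorem 2.4 (optimal rate).** *Assume (A1)–(A5), and let $\epsilon,\delta\in(0,\frac12)$. Suppose $L\ge C\log(d/\epsilon)$, $N\ge2L$, and*
$$T\ge C\kappa\,d^{\beta}\epsilon^{-2}\log(mp/\delta).$$
*Then $O(\log(1/\epsilon))$ programs of the form (6) per node give $\max_i\|\hat a_i-a_i\|_1\le\epsilon$ with probability at least $1-\delta$.*

*Conversely, let $\epsilon\le1/12$ and let $p$ be large. Any estimator with this accuracy and success probability $1/2$ needs $T\ge c\,\epsilon^{-2}\log p$. This holds already for linear networks with $K=4$, $\rho=1/2$, $d=2$ and known white inputs.*

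## 3 ANALYSIS OF THE LINEAR PROGRAM

Eq. 4 is a linear relaxation of a nonconvex problem, since it ignores the rank-one form of $W$. The next lemma shows that the relaxation loses nothing that we need. Both lemmas of this section assume (A1)–(A4) and are proved in Section 5.

**Lemma 3.1 (stability).** *Let $Q=\sum_{s\ge0}Q_sw^s$ be real, with $\|Q\|\le1$ and $\iota^\top Q_0=0$. Suppose $[Q\Phi-\Phi Q^*]\le\eta$. Let $\Psi$ be the value at time $0$ of the process $uQ(z-\mathbb Ez)$. Then for all $k$ and $s$,*
$$\|\partial\Psi/\partial e_k(-s)\|_{L^2}\le C\eta^c.$$

Write $D_{s,l}(t)=\partial z_l(t)/\partial e_i(t-s)$. By Eq. 2, this is the $i$th entry of
$$\nabla z_l(x(t))^\top J(x(t-1))\cdots J(x(t-s)). \tag{8}$$

**Lemma 3.2 (sampling error).** *We have $[\Phi]\le C$. Let $\xi\in(0,1)$, $L\ge C\log(2/\xi)$, $N\ge2L$ and $T\ge C\kappa\xi^{-2}\log(mp/\delta)$. With probability at least $1-\delta$, the following hold at every node:*

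*(a) $[\hat\Phi-\Phi]\le\xi$.*

*(b) The sample mean of each product $\partial_kz_l\,\partial_kz_{l'}$ is within $\xi$ of its expectation.*

*(c) For $s<L$, the sample mean of $D_{s,l}$ is within $(s+1)^2\rho^s\xi$ of $g_s(l)$.*

The following bound is deterministic. In it $\hat W$ is held fixed, and the $L^2$ norm refers to an independent copy of the process.

**Proposition 1.** *Suppose that $\lambda^L\le\xi$ and $[\hat\Phi-\Phi]\le\xi\le r\le r_0$. Suppose also that $W^c$ has degree at most $L$ and $\|W-W^c\|\le r$. Write*
$$u(\hat W-W)=\sum_{s\ge1}q_s^\top w^s,\qquad \Psi=\sum_{s\ge1}q_s^\top(z(-s)-\mathbb Ez).$$
*Then $\|\partial\Psi/\partial e_k(-s)\|_{L^2}\le Cr(\xi/r)^c$ for all $k$ and $s$.*

*Proof.* The truncation of $W$ to degree $L$ is feasible, and it is within $C\lambda^L$ of $W$. By Eqs. 4 and 5, its objective value is at most $C\xi$. The same is therefore true of $\hat W$.

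Put $Q=(\hat W-W)/(2r)$. Then $\|Q\|\le1$ and $\|\hat W\|\le3r_0$. Replacing $\hat\Phi$ by $\Phi$ and subtracting Eq. 4 gives $[Q\Phi-\Phi Q^*]\le C\xi/r$. Both $\hat W_0$ and $W_0$ have first row $\iota^\top$, so $\iota^\top Q_0=0$. Apply Lemma 3.1 and multiply by $2r$. ∎

Since $uW=u$, the first two coefficients satisfy, for $l\ge2$,
$$q_1(l)=\hat W_1(1,l)+a(l),\qquad q_2(l)=\hat W_2(1,l)-\sum_ja(j)\hat W_1(j,l). \tag{9}$$
The chain rule gives
$$\frac{\partial\Psi}{\partial e_k(-1)}=\partial_k(q_1^\top z)(x(-1)), \tag{10}$$
$$\frac{\partial\Psi}{\partial e_k(-2)}=\partial_k(q_2^\top z)(x(-2))+\sum_j\frac{\partial\Psi}{\partial e_j(-1)}\,\partial_kf_j(x(-2)). \tag{11}$$

## 4 PROOF OF MAIN THEOREMS

***Proof of Theorem 2.1.*** Realize both networks on the same process $x$ by setting $e'(t)=x(t)-f'(x(t-1))$. Let $\mu_i'$ be the spectral measure of $e_i'$.

Apply Eq. 3 in the first network to $x_i$ and $f_i'(x)$. Apply it in the second network to $x_i$ and $f_i(x)$. This gives
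$$\Phi_{e_i'e_i}=h\,\mu_i,\qquad \Phi_{e_ie_i'}=\tilde h\,\mu_i',$$
where $h$ and $\tilde h$ are real power series with coefficients $O(\rho^s)$ and constant term $1$. The two measures are complex conjugates, so $\bar h\mu_i=\tilde h\mu_i'$. The process $e_i'-h(w)e_i$ therefore has spectral measure
$$\mu_i'-|h|^2\mu_i=\psi\,\mu_i',\qquad \psi=1-h\tilde h.$$

A spectral measure is real, so $\psi$ is real on the support of $\mu_i'$. Thus $\psi(w)-\psi(1/w)$, which is analytic near $\mathbb T$, has infinitely many zeros on $\mathbb T$ and vanishes identically. Comparing Laurent coefficients and using $\psi(0)=0$ gives $\psi=0$. Hence $e_i'=h(w)e_i$. Equivalently, almost surely,
$$(f_i-f_i')(x(0))=\sum_{s\ge0}h_{s+1}\,e_i(-s). \tag{12}$$

We next extend Eq. 12 to all histories. A centered Gaussian measure on a separable Banach space has full support if every nonzero continuous linear functional has positive variance (Bogachev, 1998). A functional on $\mathcal B$ has coefficients $b_{k,s}=O(\lambda^s)$, and its variance is $\sum_k\int|\sum_sb_{k,s}w^s|^2d\mu_k$. A nonzero series of this kind has finitely many zeros on $\mathbb T$, so the variance is positive. Both sides of Eq. 12 are continuous on $\mathcal B$, so they agree everywhere.

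Differentiate Eq. 12 with respect to $e(0)$. Since $x(0)$ ranges over $\mathbb R^p$, we obtain $f_i-f_i'=h_1x_i+b$ for a constant $b$.

If $h_1=0$, then $b=0$ because both inputs have mean zero. If $h_1\ne0$, differentiate Eq. 12 with respect to $e_k(-1)$. This gives $h_1\partial_kf_i=h_2\mathbf 1\{k=i\}$ everywhere. So $f_i$, and hence $f_i'$, is an affine function of $x_i$ alone. ∎

***Proof of Theorem 2.2.*** Take $\xi=(\epsilon/C)^{C}$ in Lemma 3.2, and apply Proposition 1 with $W^c=0$ and $r=r_0$. By Eq. 10, $\|\partial_k(q_1^\top z)\|_{L^2}\le C\xi^c\le\epsilon$ for every $k$. By Eq. 9, $q_1^\top z$ differs from $f_i-\hat f_i$ by an affine function of $x_i$. Both bounds follow. ∎

***Proof of Theorem 2.3.*** The coefficients of $\hat f_i$ have $\ell_1$ norm at most $r_0$. By Lemma 3.2(b), the sample root mean square of $\partial_k\hat f_i$ is within $r_0\sqrt\xi<\epsilon$ of its $L^2$ norm. By Theorem 2.2, it is then below $2\epsilon$ on non-edges and above $2\epsilon$ on edges. ∎

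***Proof of Theorem 2.4.*** We work on the event of Lemma 3.2, with $\xi$ chosen below.

*Reading off the coefficients.* Suppose the bound in Proposition 1 is at most $\eta\le1/(2K^2)$. By Eq. 10 and (A5), $|q_1(l)|\le K\eta$ for $l\ge2$. The sum in Eq. 11 has at most $d$ nonzero terms, so also $|q_2(l)|\le Cd\eta$ for $l\ge2$.

Define $\hat a(l)$, for $l\ge2$, by keeping the $d$ entries $-\hat W_1(1,l)$ of largest modulus and setting the rest to zero. If a true entry is discarded, then a spurious entry of modulus at most $K\eta$ is kept. Each error is therefore at most $2K\eta$, and at most $2d$ entries are in error.

Let $l\ge2$ maximize $|\hat W_1(1,l)|$. This maximum is at least $1/(2K)$. Define $\hat a(1)$ by
$$\hat W_2(1,l)=\sum_j\hat a(j)\hat W_1(j,l).$$
The entries of $\hat W_1$ are bounded, so comparison with Eq. 9 gives
$$\|\hat a-a\|_1\le Cd\eta. \tag{13}$$

*Recentering.* Suppose that $\|\hat a_j-a_j\|_1\le\Delta$ for all nodes $j$. Assume $\xi\le\Delta\le\Delta_0$, where $\Delta_0\le(\lambda-\rho)/(2K)$ is a small constant. The Jacobian $\hat J$ of the fitted map satisfies $\|\hat J-J\|_\infty\le\Delta$ everywhere.

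Expand a product of $s$ factors $\hat J=J+(\hat J-J)$, and apply (A1) to each run of factors $J$. The product differs from the corresponding product of factors $J$ by at most $K((\rho+K\Delta)^s-\rho^s)$.

For $s<L$, let $\hat g_s(l)$ be the sample mean of the $i$th entry of Eq. 8, with $\hat J$ in place of $J$. Put $\hat g=\sum_{s<L}\hat g_sw^s$. By the preceding bound and Lemma 3.2(c),
$$\|\hat g-g\|\le\sum_{s\ge0}\lambda^{-s}\Big(K\big((\rho+K\Delta)^s-\rho^s\big)+(s+1)^2\rho^s\xi\Big)+C\lambda^L\le C\Delta.$$
Hence $W^c=\hat g(\iota^\top-w\hat a^\top)$ satisfies $\|W^c-W\|\le C_1\Delta$ for a constant $C_1\ge1$. We take $\Delta_0\le r_0/C_1$.

Solve Eq. 6 with this center and $r=C_1\Delta$. By Proposition 1 and Eq. 13, the new error is at most $Cd\Delta(\xi/\Delta)^c$.

*Iteration.* Take $\xi=c'\epsilon d^{-1/c}$, with $c'$ a sufficiently small constant. The basic program then gives error at most $Cd\xi^c\le\Delta_0$. Each recentering halves the error bound as long as that bound exceeds $\epsilon$. The condition $\eta\le1/(2K^2)$ holds at every step. This proves the upper bound.

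*Lower bound.* Take unit white inputs, and start from a directed cycle with weights $1/4$. Form $p-2$ alternatives by adding an edge of weight $3\epsilon$ into node $1$ from a new parent $j$. All these matrices have spectral norm and row-sum norm at most $1/2$, and they satisfy (A5). Their first rows are $6\epsilon$ apart in $\ell_1$.

The stationary covariances lie between $I$ and $\frac43I$. Each differs from that of the cycle by $O(\epsilon)$ in Frobenius norm. So each initial state contributes $O(\epsilon^2)$ to the Kullback–Leibler divergence from the cycle. Each transition contributes $\frac92\epsilon^2\,\mathbb Ex_j^2\le6\epsilon^2$. The total is $O(T\epsilon^2)$, and Fano's inequality gives the claim. ∎

## 5 PROOFS OF THE LEMMAS

Let $R_k(\tau)=\mathbb E[e_k(\tau)e_k(0)]$. Gaussian integration by parts states that
$$\mathbb E[Y\,e_k(-t)]=\sum_{s\ge0}R_k(t-s)\,\mathbb E\,\frac{\partial Y}{\partial e_k(-s)}. \tag{14}$$
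We apply it only to functions $Y$ on $\mathcal B$ that are continuous, have continuous partial derivatives, and grow at most linearly. Their partial derivatives will have linear-growth bounds that are summable in $s$. For such $Y$, Eq. 14 follows from the finite-dimensional formula by truncating the history and using dominated convergence.

***Proof of Lemma 2.1.*** Eq. 14 with $Y=y(0)$ is Eq. 3 written in Fourier coefficients. The decay of $g_s$ follows from Eq. 2 and (A1).

Since $uz=e_i+\text{const}$, we have $\Phi u^*=g\mu_i$. Hence $W\Phi=g\mu_ig^*$, which is Hermitian. Differentiating $uz=e_i+\text{const}$ with respect to past inputs and taking expectations gives $ug=1$, so $uW=u$. Finally, $g_0(1)=1$ and $W_1=g_1\iota^\top-g_0a^\top$. ∎

We will need a bound on second derivatives. Consider directions $v$ for $e(-s)$ and $v'$ for $e(-s')$, both of sup norm at most $1$. Under (A1) and (A3),
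$$|\partial_v\partial_{v'}z_l(0)|\le C\rho^{\max(s,s')}. \tag{15}$$
Indeed, the Hessian of $z_l$ contributes at most $K^2\rho^{s+s'}$. For $1\le j\le\min(s,s')$, the Hessian of $f$ at $x(-j)$ contributes at most $K\rho^{j-1}\cdot K\cdot K\rho^{s-j}\cdot K\rho^{s'-j}$. Summing over $j$ gives Eq. 15.

The next lemma is an inequality of Remez type, proved by the usual method of dividing out zeros.

**Lemma 5.1.** *If $\mu$ satisfies (A4) and $h$ is a scalar series with $\|h\|\le1$, then*
$$\sup_{\mathbb T}|h|\le C\Big(\int|h|^2d\mu\Big)^c.$$

*Proof.* The function $h$ is analytic in $\mathcal A=\{\lambda<|w|<1/\lambda\}$, and is continuous and bounded by $1$ on the closure. After halving $h$, we may assume that $M=\sup_{\mathbb T}|h|=|h(w_0)|$ lies in $(0,\frac12]$.

Let $\chi$ be the monic polynomial whose zeros are those of $h$ in $\mathcal A'=\{\sqrt\lambda\le|w|\le1/\sqrt\lambda\}$, and let $s=\deg\chi$. The Green function of $\mathcal A$ is bounded below by a positive constant on $\mathbb T\times\mathcal A'$. The Poisson–Jensen formula therefore gives $s\le C\log(1/M)$.

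Let $b=\sqrt\lambda-\lambda$, the distance from $\mathcal A'$ to $\partial\mathcal A$, and put $H=b^sh/\chi$. By the maximum principle, $|H|\le1$. Moreover, $H$ has no zeros in $\mathcal A'$, and
$$|H(w_0)|\ge M(b\sqrt\lambda/2)^s\ge M^C.$$
Harnack's inequality for $-\log|H|$ gives $|H|\ge M^C$ on all of $\mathbb T$, with a larger $C$. Thus $|h|\ge M^C|\chi|$ on $\mathbb T$. By (A4), $\int|h|^2d\mu\ge M^{2C}\gamma^{s+1}$, which is at least a fixed power of $M$. ∎

***Proof of Lemma 3.1.*** The derivatives of $\Psi$ are bounded by $C$, so we may assume $\eta\le1$. We first show that $\Psi$ is small, and then that its derivatives are small.

*Step 1: the variance.* Let $\sigma=uQ\Phi Q^*u^*$, the spectral measure of $uQz$. Let $\psi=uQ^2g$. This is a real power series with $\|\psi\|\le C$, and $\psi(0)=0$ because $\iota^\top Q_0=0$. Using $\Phi u^*=g\mu_i$, we obtain
$$\psi\mu_i-\sigma=uQ\,(Q\Phi-\Phi Q^*)\,u^*,\qquad\text{so}\qquad[\psi\mu_i-\sigma]\le C\eta. \tag{16}$$

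On $\mathbb T$, the function $v=\Im\psi$ is a Laurent series with $\|v\|\le C$. Integrate $v$ against $\psi\mu_i-\sigma$ and take imaginary parts. Since $v$ and $\sigma$ are real, Eqs. 5 and 16 give
$$\int v^2d\mu_i\le C\eta.$$
By Lemma 5.1, $\sup_{\mathbb T}|v|\le C\eta^c$.

For $s\ge1$, the $s$th Fourier coefficient of $v$ has modulus $|\psi_s|/2$. Therefore
$$|\psi_s|\le C\min\{\eta^c,\lambda^s\}\le C\eta^{c/2}\lambda^{s/2}.$$
Since $\psi_0=0$, summing over $s$ bounds $\sup_{\mathbb T}|\psi|$. After renaming $c$, Eq. 16 gives
$$\mathbb E\Psi^2=\sigma(\mathbb T)\le\sup_{\mathbb T}|\psi|+C\eta\le C\eta^c. \tag{17}$$

*Step 2: the derivatives.* Fix $k$. Put $\alpha_s=\partial\Psi/\partial e_k(-s)$ and $\alpha(w)=\sum_s\alpha_sw^s$. By Eqs. 2 and 15, for every history,
$$\|\alpha\|\le\frac{K\|uQ\|}{1-\lambda}\le C,\qquad \sum_{s,s'}\Big|\frac{\partial\alpha_s}{\partial e_k(-s')}\Big|\le C.$$
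Apply Eq. 14 with $Y=\Psi\alpha_s$ and $t=s$, and sum over $s$. This gives
$$\mathbb E\int|\alpha|^2d\mu_k=\mathbb E\Big[\Psi\Big(\sum_s\alpha_se_k(-s)-\sum_{s,s'}R_k(s-s')\frac{\partial\alpha_s}{\partial e_k(-s')}\Big)\Big]\le C\|\Psi\|_{L^2}.$$

Now apply Lemma 5.1 to $\alpha$ for each history, reducing its exponent if necessary so that $2c\le1$. By Jensen's inequality,
$$\mathbb E\alpha_s^2\le\mathbb E\sup_{\mathbb T}|\alpha|^2\le C\Big(\mathbb E\int|\alpha|^2d\mu_k\Big)^{2c}.$$
Together with Eq. 17, this proves the lemma. ∎

***Proof of Lemma 3.2.*** We use Gaussian concentration (Bogachev, 1998). A function of a standard Gaussian sequence that is $\ell$-Lipschitz for the Euclidean norm has variance at most $\ell^2$. It deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2\ell^2)}$.

Write the inputs of all trajectories as linear functions of one standard Gaussian sequence. The covariance matrix of $N$ consecutive samples of an input has norm at most $\kappa$. A unit change in the sequence therefore changes the inputs by some $h$ with
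$$\sum_{\text{trajectories}}\ \sum_{t\in I}\|h(t)\|_\infty^2\le\kappa \tag{18}$$
for every time interval $I$ of length $N$.

If $\sum_k|\partial_k\phi|\le2$, then $\phi(x(t))$ changes by at most $2K\sum_s\rho^s\|h(t-s)\|_\infty$. By Minkowski's inequality, the vector of recorded values of $\phi$ is $C\sqrt\kappa$-Lipschitz. The case of a single sample gives $\operatorname{Var}z_l\le C$, and hence $[\Phi]\le C$.

Means and root mean squares over at least $T/2$ samples are $\ell$-Lipschitz, with $\ell=C\sqrt{\kappa/T}\le\xi$. Taking $\phi=\partial_kz_l\,\partial_kz_{l'}$ gives (b).

For (a), consider the variables $z_l(t+\tau)\pm z_{l'}(t)$, centered at their expectations. Set $y=(|\tau|+1)\xi$. Outside an event of probability $Ce^{-y^2/(2\ell^2)}$, their sample means are at most $y$ in modulus. On the same event, their sample root mean squares are within $y+\ell$ of their standard deviations. By polarization, the corresponding entry of $\hat R(\tau)$ has error at most $C(|\tau|+1)^2\xi$. The weight $\lambda^{|\tau|}$ absorbs the polynomial factor, and lags beyond $L$ contribute at most $C\lambda^L$. Hence $[\hat\Phi-\Phi]\le C\xi$.

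For (c), Eq. 15 shows that the sample mean of $D_{s,l}$ is $C(s+1)\rho^s\ell$-Lipschitz. Apply concentration at level $(s+1)^2\rho^s\xi$.

The total failure probability is at most $Cp^2m^2\sum_{j\ge1}e^{-cj^2T\xi^2/\kappa}\le\delta$. Replacing $\xi$ by $\xi/C$ completes the proof. ∎

## 6 COUNTEREXAMPLES

**Proposition 2.** *(a) Theorem 2.1 fails for independent non-Gaussian inputs, even with flat spectra.*

*(b) For every $M\ge1$, there are two stable linear networks on $3M$ nodes with different edge weights and the same state law. Their inputs satisfy (A2), and each input contains $M$ distinct frequencies in $(0,\pi)$.*

Part (b) also shows that no method using a fixed number of frequencies can be guaranteed to recover all linear networks from whichever frequencies are excited.

*Proof of (a).* Let $e_1$ be the stationary process with arcsine marginal on $[-1,1]$ and $e_1(t+1)=2e_1(t)^2-1$. It is uncorrelated in time, by orthogonality of the Chebyshev polynomials. Let $e_2$ be an independent i.i.d. sequence, uniform on $\{\pm3\}$. Put
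$$x_1(t)=e_1(t),\qquad x_2(t)=x_1(t-1)+e_2(t).$$

The value $x_2(t-1)$ determines $x_1(t-2)$, and hence $x_1(t)$. So $x_1(t)=\phi(x_2(t-1))$ for a smooth, compactly supported $\phi$. The same process therefore satisfies
$$x_1(t)=b\,\phi(x_2(t-1))+(1-b)e_1(t).$$
For small $b>0$, this second network satisfies (A1) and has independent inputs. It has the additional edge $2\to1$. ∎

*Proof of (b).* Arrange $M$ blocks in a ring. Each block has states $x_1,x_2,x_3$ and its own parameters $\alpha,\tau,v$. Write $y=\alpha x_1+x_2$, and let $x_0$ be the state $x_3$ of the preceding block. Define a linear map $A_\eta$ by
$$f_1=y+(1+\eta)x_0/\alpha,\qquad f_2=(\tau+\eta-\alpha)y-x_1,\qquad f_3=vx_3+(1+\eta)y.$$
With $\omega=\zeta x_1-y$, the rows of $\zeta I-A_\eta$ are the linear forms
$$\omega-(1+\eta)x_0/\alpha,\qquad(\zeta+\zeta^{-1}-\tau-\eta)y-(\alpha-\zeta^{-1})\omega,\qquad(\zeta-v)x_3-(1+\eta)y. \tag{19}$$
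The gain around the ring is
$$G_\eta(\zeta)=\prod_{j=1}^M\frac{(1+\eta)^2(\zeta-1/\alpha_j)}{(\zeta^2-(\tau_j+\eta)\zeta+1)(\zeta-v_j)}.$$
The characteristic polynomial of $A_\eta$ is the denominator of this expression minus its numerator.

*Choice of parameters.* Take $\tau_j=2\cos\frac{(2j-1)\pi}{2M}$, so that at $\eta=0$ the quadratics multiply to $\zeta^{2M}+1$. Take $v_j=1-\epsilon_j$ and $1/\alpha_j=1-\beta_j\epsilon_j$, where $\beta_j=-4$ for odd $j$ and $\beta_j=-1/4$ for even $j$. Put
$$H_j(\zeta)=\frac1{\zeta^{2M}+1}\prod_{l\le j}\frac{\zeta-1/\alpha_l}{\zeta-v_l}.$$
Then $H_M=G_0$, and $H_j(1)$ alternates between $1/2$ and $-2$.

Let $\chi_j$ be the denominator of $H_j$ minus its numerator, so that $\chi_0=\zeta^{2M}$. As $\epsilon_j\downarrow0$, we have $\chi_j\to(\zeta-1)\chi_{j-1}$. The root near $1$ is real and equals
$$1-\epsilon_j\frac{1-H_j(1)}{1-H_{j-1}(1)}+o(\epsilon_j)<1.$$
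Also, $H_j\to H_{j-1}$ pointwise away from $1$ and the poles.

We can therefore choose $\theta_0,\epsilon_1,\theta_1,\dots,\epsilon_M,\theta_M$ in turn, each sufficiently small, with $\pi/(2M)>\theta_0>\dots>\theta_M>0$. This makes $A_0$ stable, and makes $|G_0(e^{\mathrm i\theta_j})|$ alternately less than and greater than $1$.

For small $\eta>0$, the matrix $A_\eta$ is stable and $2\cos\theta_0>\max_j\tau_j+\eta$. By the intermediate value theorem, $|G_0G_\eta|=1$ at $M$ frequencies in $(0,\theta_0)$.

*Matching the spectra.* Fix such a frequency, and let $\zeta\in\mathbb T$ be the corresponding point. By Eq. 19, corresponding rows of $\zeta I-A_0$ and $\zeta I-A_\eta$ are positive multiples of $X-Y$ and $X-bY$, with $b>1$. Here $X$ is $\omega$, $y$ or $(\zeta-v)x_3$, and each $Y$ is a nonzero multiple of the preceding $X$ on the ring. These multipliers have product $G_0$, and the numbers $b$ have product $G_\eta/G_0$. For each row,
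$$b|X-Y|^2-|X-bY|^2=(b-1)\big(|X|^2-b|Y|^2\big).$$
Since $|G_0G_\eta|=1$, a positive combination of the right-hand sides telescopes to zero. Thus, for positive diagonal matrices $D$ and $D'$,
$$(\zeta I-A_0)^*D(\zeta I-A_0)=(\zeta I-A_\eta)^*D'(\zeta I-A_\eta).$$
Give the two input vectors the spectral masses $D^{-1}$ and $D'^{-1}$ at $\zeta^{\pm1}$, for each of the $M$ frequencies. The two Gaussian state processes then have the same spectral measure, and hence the same law. ∎

## 7 EXTENSIONS AND PATH FORWARD

Independence of Gaussian inputs across nodes is enough to identify a stable nonlinear network, and the identification can be carried out by linear programming. The program at a node uses only that node's features, which gives two immediate extensions.

**Hidden nodes:** If the full network satisfies (A1)–(A4), Theorem 2.2 holds at every node whose features involve only observed states. The remaining states need not be recorded.

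**Spatially correlated inputs:** Add to $e$ an independent stationary Gaussian process with variances at most $1$ and arbitrary correlations across nodes. Suppose that it vanishes at node $i$. Eq. 14 applies conditionally on the added process, and Eq. 18 holds with $2N$ in place of $\kappa$. Theorem 2.2 therefore remains valid at node $i$, with $\kappa=N$.

**Limitations:** The exponent $\beta$ and the constants are not optimized, and they may be large for narrow-band inputs. Theorem 2.4 is optimal in $\epsilon$ and $p$, but we make no such claim about $d$. Our stability constants are measured in the row-sum norm, whereas Doddi et al. (2022) use spectral norms, so the two sets of uniform assumptions are not nested.

Assumption (A1) also excludes multistable and chaotic networks. The central step uses only the exponential decay of the *mean* response $g$. It remains open whether such decay, together with moment bounds, can replace global stability.
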